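\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator*{\argmin}{arg\,min}
\setcopyright{none}

\begin{document}
\title{The Variance of SuperMinHash -- A Short Proof\\by Symmetry and Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Ertl's exact formula for the variance of the SuperMinHash estimator of the Jaccard index. Two symmetry arguments reduce the problem to the probability that two signature values have the same integer part. This probability is found by counting, so no integral has to be evaluated.
\end{abstract}

\maketitle

\section{Introduction}
Two finite sets $A$ and $B$, not both empty, are commonly compared through their Jaccard index
\begin{equation*}
J=\frac{|A\cap B|}{|A\cup B|}.
\end{equation*}
Minwise hashing replaces each set $D$ by a random signature $(h_0(D),\ldots,h_{m-1}(D))$ and estimates $J$ by the fraction of matching components,
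\begin{equation}
\label{equ:estimator}
\hat J=\frac1m\sum_{j=0}^{m-1}I\bigl(h_j(A)=h_j(B)\bigr),
\end{equation}
where $I$ is the indicator of an event. Ertl \cite{Ertl2017} introduced the SuperMinHash signature and determined the variance of $\hat J$ for it exactly. Before giving a simpler proof of his result, we review the earlier ideas that bear on it.

\subsection{MinHash Algorithm}
Broder's MinHash \cite{Broder1997} takes $h_j(D)=\min_{d\in D}r_j(d)$, where the $r_j(d)$ are independent and uniform on $[0,1)$. Component $j$ matches exactly when the element of $A\cup B$ that minimizes $r_j$ lies in $A\cap B$. The $m$ minimizers are a sample from $A\cup B$ drawn with replacement, so $\hat J$ has mean $J$ and variance $J(1-J)/m$.

\subsection{One Permutation Hashing}
One permutation hashing \cite{Li2012} sends each element to a single component. The nonempty components therefore sample without replacement, and their matches are negatively correlated. The variance calculations for this method and its densified versions \cite{Shrivastava2014,Shrivastava2017} use the probability that two distinct random elements both lie in $A\cap B$. The same classical computation appears in our proof as \eqref{equ:equal}.

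\subsection{Fast Similarity Sketching}
Dahlgaard, Knudsen, and Thorup \cite{Dahlgaard2017} fill the signature in rounds, in each of which an element is offered to one component. They describe the result as a mixture of sampling with and without replacement. We borrow this point of view, which is the closest precedent for our argument. Their rounds use independent hash functions, whereas the corresponding rounds of SuperMinHash are tied together by a permutation. The main step of our proof deals with this dependence.

\subsection{Latin Hypercube Sampling}
Up to scaling, the hash values \eqref{equ:signature} of SuperMinHash form a Latin hypercube sample of $m$ points with one coordinate for each element. McKay, Beckman, and Conover \cite{McKay1979} showed that averaging a function that is monotone in each coordinate over such a sample gives no larger variance than independent sampling. The indicator of a match is such a function, so SuperMinHash is at least as precise as MinHash. Joint tail probabilities like \eqref{equ:tail} are a standard tool for inequalities of this kind \cite{Wnuk2019}. The inequalities do not give the value of the variance, and we do not use them.

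\subsection{Outline}
The only earlier derivation of the exact variance that we know is the original one \cite{Ertl2017}, whose result is quoted in \cite{Ertl2019}. It conditions on the real value of one minimum and derives two conditional distribution functions with three branches each. It then integrates by parts over a second minimum and integrates piecewise over the first. A simplified analysis was recently given for C-MinHash \cite{Kang2026}, but that is a different signature.

We only ask whether the integer parts of two minima agree. If they differ, the minimizers behave like draws with replacement, and if they agree, like draws without replacement. Section~\ref{sec:superminhash} states the variance formula and, for completeness, also proves the runtime bound of \cite{Ertl2017}. The appendix contains the whole proof of the formula and relies on no cited result.

\section{SuperMinHash Algorithm}
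\label{sec:superminhash}
In addition to the uniform values $r_j(d)\in[0,1)$, each element $d$ receives a uniformly random permutation $(\pi_0(d),\ldots,\pi_{m-1}(d))$ of $\{0,\ldots,m-1\}$. As in \cite{Ertl2017}, all these values and permutations are mutually independent. The signature is given by
\begin{equation}
\label{equ:signature}
h_j(d):=\pi_j(d)+r_j(d),
\qquad
h_j(D):=\min_{d\in D}h_j(d),
\end{equation}
with $h_j(\emptyset):=\infty$.

\subsection{Precision}
Let $U:=A\cup B$ and $u:=|U|$. Ertl's theorem states that, for all $m\ge2$ and $u\ge2$, the estimator \eqref{equ:estimator} is unbiased and
\begin{equation}
\label{equ:variance}
\Var(\hat J)=\frac{J(1-J)}{m}\,\alpha(m,u),
\end{equation}
where the factor
\begin{equation}
\label{equ:alpha}
\alpha(m,u):=1-\frac{\sum_{l=1}^{m-1}l^u\bigl((l+1)^u-2l^u+(l-1)^u\bigr)}{(u-1)\,m^u\,(m-1)^{u-1}}
\end{equation}
lies in $[0,1)$. The variance is thus strictly below that of MinHash whenever $0<J<1$. The remaining cases, in which \eqref{equ:alpha} is undefined, are trivial: for $m=1$ the signature is that of MinHash, and for $u=1$ we have $\hat J=J$.

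The proof in the appendix also explains the shape of \eqref{equ:alpha}. It shows that
\begin{equation}
\label{equ:alpha_q}
\alpha(m,u)=1-\frac{m-1}{u-1}\,q,
\end{equation}
where $q$ is the probability that two given components of the signature of $U$ have the same integer part. Up to normalization, the $l$-th summand in \eqref{equ:alpha} is the probability that both integer parts equal $m-1-l$.

This summand is a polynomial in $l$ with leading term $u(u-1)l^{2u-2}$. Hence $\alpha(m,u)\to(u-1)/(2u-1)$ for fixed $u$ and $m\to\infty$, in agreement with the approximate halving of the variance that Ertl observed for small sets.

\subsection{Runtime}
Ertl's algorithm starts with all components at $\infty$ and reads the input once. For an element $d$ it performs steps $s=0,1,\ldots,m-1$, where step $s$ draws the index $j$ with $\pi_j(d)=s$ and offers the value $s+r_j(d)$ to component $j$. A lazily initialized Fisher--Yates shuffle supplies each index in constant time. The element is abandoned before step $s$ if all components are already less than $s$, since its remaining values cannot change them. This test uses a histogram of the integer parts, capped at $m-1$, and a pointer to its highest nonempty entry. The pointer only moves down, so the total time is $\mathcal O(m)$ plus a constant per step.

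An input of length $n$ never takes more than $nm$ steps. If its elements are distinct, the usual union bound for coupon collecting gives more. After $i$ elements, a given component is at least $s$ with probability $(1-s/m)^i$. The next element therefore reaches step $s\ge1$ with probability at most $\min(1,m(1-s/m)^i)$. We sum over $i\ge0$, bounding the first $\lceil (m/s)\ln m\rceil$ terms by 1 and the others by a geometric series with first term 1 and sum $m/s$. The expected number of steps is then at most
\begin{equation*}
n+\sum_{s=1}^{m-1}\Bigl(1+\frac ms(1+\ln m)\Bigr)=\mathcal O(n+m\log^2m),
\end{equation*}
which is the order of growth obtained in \cite{Ertl2017}.

\section{Conclusion}
The exact variance of SuperMinHash follows from symmetry and a count of pairs of distinct integers. The entire gain over MinHash comes from pairs of components whose minima have the same integer part, because such minima cannot belong to the same element.

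\appendix
\section*{Appendix}
We prove \eqref{equ:variance} for $m,u\ge2$. Ties among the values $h_j(d)$ have probability zero and are ignored. Define the \emph{winner} and the \emph{level} of component $j$ by
\begin{equation*}
w_j:=\argmin_{d\in U}h_j(d),
\qquad
L_j:=\pi_j(w_j)=\min_{d\in U}\pi_j(d).
\end{equation*}
We have $h_j(A)=h_j(B)$ if and only if $w_j\in A\cap B$. Hence $\hat J-J=\frac1m\sum_jf(w_j)$, where $f(d):=I(d\in A\cap B)-J$ satisfies
\begin{equation}
\label{equ:f}
\sum_{d\in U}f(d)=0,
\qquad
\sum_{d\in U}f(d)^2=uJ(1-J).
\end{equation}
By symmetry $w_j$ is uniform on $U$. So $\hat J$ is unbiased and $\E(f(w_j)^2)=J(1-J)$. It remains to find $\E(f(w_j)f(w_k))$ for fixed $j\ne k$.

\paragraph{Different levels}
Condition on all the values $h_k(d)$, $d\in U$, which fixes $w_k$ and $L_k$. The values $h_j(d)$ are still independent, and $h_j(d)$ is uniform on $[0,m)$ with the interval $[\pi_k(d),\pi_k(d)+1)$ removed. None of the removed intervals meets $[0,L_k)$. The capped values
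\begin{equation*}
\min(h_j(d),L_k),\qquad d\in U,
\end{equation*}
are therefore independent and \emph{identically} distributed: each has density $1/(m-1)$ on $[0,L_k)$ and its remaining mass at $L_k$.

The event $\{L_j<L_k,\ w_j=d\}$ says that the capped value of $d$ is strictly smaller than all the others. Its conditional probability is thus the same for every $d$. Since $f(w_k)$ is fixed and $f$ sums to zero, $f(w_j)f(w_k)I(L_j<L_k)$ has conditional mean zero, and hence mean zero. The same holds with $j$ and $k$ exchanged, so
\begin{equation}
\label{equ:different}
\E\bigl(f(w_j)f(w_k)\,I(L_j\ne L_k)\bigr)=0.
\end{equation}

\paragraph{Equal levels}
Let $q:=P(L_j=L_k)$. Equal levels force $w_j\ne w_k$, because $\pi_j(d)\ne\pi_k(d)$ for every $d$. Relabeling the elements of $U$ changes neither the levels nor the joint distribution of the hash values. On the event $L_j=L_k$, all $u(u-1)$ ordered pairs of distinct winners are therefore equally likely. By \eqref{equ:f} we have $\sum_{d\ne e}f(d)f(e)=-uJ(1-J)$, and so
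\begin{equation}
\label{equ:equal}
\E\bigl(f(w_j)f(w_k)\,I(L_j=L_k)\bigr)=-\frac{q\,J(1-J)}{u-1}.
\end{equation}

\paragraph{The probability of equal levels}
Take integers $0\le a\le b\le m$. The pair $(\pi_j(d),\pi_k(d))$ has $m(m-1)$ equally likely values. There are $m-b$ choices with $\pi_k(d)\ge b$, and each leaves $m-a-1$ choices with $\pi_j(d)\ge a$. As the elements are independent,
\begin{equation}
\label{equ:tail}
G(a,b):=P(L_j\ge a,\,L_k\ge b)=\frac{(m-b)^u(m-a-1)^u}{m^u(m-1)^u}.
\end{equation}
By inclusion--exclusion and the symmetry between $j$ and $k$,
\begin{equation*}
P(L_j=L_k=a)=G(a,a)-2G(a,a+1)+G(a+1,a+1).
\end{equation*}
We sum over $a=0,\ldots,m-1$ and write $l=m-1-a$. The term $l=0$ vanishes, which leaves
\begin{equation}
\label{equ:q}
q=\frac{\sum_{l=1}^{m-1}l^u\bigl((l+1)^u-2l^u+(l-1)^u\bigr)}{m^u(m-1)^u}.
\end{equation}

\paragraph{The variance}
The square of $\sum_jf(w_j)$ has $m$ diagonal terms and $m(m-1)$ mixed terms, so \eqref{equ:different} and \eqref{equ:equal} give
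\begin{equation*}
\Var(\hat J)=\frac{J(1-J)}{m}\Bigl(1-\frac{m-1}{u-1}\,q\Bigr).
\end{equation*}
By \eqref{equ:q} the last factor is $\alpha(m,u)$, which proves \eqref{equ:variance} and \eqref{equ:alpha_q}. Strict convexity of $x\mapsto x^u$ on $[0,\infty)$ gives $q>0$ and thus $\alpha(m,u)<1$. Finally, \eqref{equ:variance} applied to sets with $J=1/u$ gives $\alpha(m,u)\ge0$. \qed

\end{document}
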